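\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\Sd}{\mathcal{S}_{\delta}}
\renewcommand{\P}{\mathcal{P}}

\title[A commutator condition under minimum dwell time]{A commutator condition for stability under minimum dwell time switching: a counterexample and a short proof of a corrected statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kundu stated a commutator inequality as a sufficient condition for exponential stability of a discrete-time switched linear system with $N$ Schur stable subsystems, under all switching signals with minimum dwell time $\delta$. We show that this statement is false for every $N\ge2$ and $\delta\ge2$, so it cannot be proved at full strength. We then prove that it becomes true when two integer constants in the inequality are redefined. The other hypotheses and the conclusion are unchanged, and the proof is one elementary induction. For $\delta=1$ the corrected inequality is the original one.
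\end{abstract}
\maketitle

\section{Introduction}
A \emph{switched system} evolves according to one of several given dynamics, and a \emph{switching signal} says which one is in force at each time \cite{Liberzon}. Given matrices $A_i\in\mathbb{R}^{d\times d}$, $i\in\P=\{1,\dots,N\}$, and a signal $\sigma:\mathbb{N}_0\to\P$, we study
\begin{equation}\label{e:sys}
x(t+1)=A_{\sigma(t)}x(t),\qquad x(0)=x_0 .
\end{equation}
Put $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the times at which $\sigma$ changes its value. For $\delta\in\mathbb{N}$, the set $\Sd$ consists of the signals with \emph{minimum dwell time} $\delta$, that is, with $\tau_{l+1}-\tau_l\ge\delta$ for all $l$. Throughout, $\norm{\cdot}$ is the Euclidean norm or the induced matrix norm.

\begin{defn}
System \eqref{e:sys} is \emph{globally uniformly exponentially stable (GUES) over $\Sd$} if there are $c,\lambda>0$ with
\[
\norm{A_{\sigma(t-1)}\cdots A_{\sigma(0)}}\le ce^{-\lambda t}\qquad\text{for all }\sigma\in\Sd,\ t\in\mathbb{N}.
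\]
\end{defn}

\begin{prob}\label{p:main}
For a given $\delta$, find bounds on the commutators of the matrices $A_i$ and $A_i^\delta$ that guarantee GUES over $\Sd$.
\end{prob}

Commuting Schur stable matrices give stability under arbitrary switching \cite{NB}. Agrachev, Baryshnikov and Liberzon \cite[Proposition 1]{ABL} showed that an explicit bound on the commutators is enough. Kundu \cite[Theorem 1]{Kundu} proposed an extension of their bound to general $\delta$ as an answer to Problem \ref{p:main}.

That extension is false as stated. For $N=\delta=2$, take
\begin{equation}\label{e:counter}
A_1=\pmat{0&8\\1/32&0},\qquad A_2=A_1^{\top}.
\end{equation}
Then $A_1^2=A_2^2=\frac14I$, and this is enough to satisfy all the hypotheses of \cite[Theorem 1]{Kundu}; see Example \ref{ex:counter}. But $A_1^3A_2^3=\operatorname{diag}(4,2^{-14})$, so switching every three steps produces an unbounded solution.

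We therefore do not prove the original statement. We prove the following instead.
\begin{itemize}
\item The statement holds, for all $N$ and $\delta$, after its constants $K_1$ and $K_2$ are redefined (Theorem \ref{t:main}). For $\delta=1$ the inequality does not change (Corollary \ref{c:one}).
\item The original statement fails for every $N\ge2$ and $\delta\ge2$, and neither of our two changes suffices without the other (Theorem \ref{t:false} and Remark \ref{r:sharp}).
\end{itemize}
The induction we use is that of \cite{ABL}. The four commutators and the form of the inequality come from \cite{Kundu}. What we add is a class of products that the induction preserves, and an order of exchanges in which the commutators are easy to count. No result from these papers is assumed.

Notation and the original claim are in \S\ref{s:prelim}. The results are proved in \S\ref{s:results}, and \S\ref{s:concl} lists what remains open.

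\section{Preliminaries}\label{s:prelim}
Constant signals belong to $\Sd$, so GUES requires every $A_i$ to be Schur stable. Accordingly, fix an integer $m\ge\delta$ and a number $\rho$ with
\begin{equation}\label{e:H1}
\norm{A_i^m}\le\rho<1\qquad\text{for all }i\in\P .
\end{equation}
Let $M=\max_i\norm{A_i}$, which we may assume positive, and let $n=N(m-1)+1$. Write $E_{ij}^{p,q}=A_i^pA_j^q-A_j^qA_i^p$, and choose numbers $\varepsilon_{p,q}$ with
\begin{equation}\label{e:H2}
\norm{E_{ij}^{p,q}}\le\varepsilon_{p,q}\qquad\text{for all }i,j\in\P,\ p,q\in\{1,\delta\}.
\end{equation}
Let $K_1,K_2$ be nonnegative integers for which
\[
K_0=m-K_1\delta\qquad\text{and}\qquad K_3=(N-1)(m-1)-K_2\delta
\]
are also nonnegative, and put
\begin{align*}
\Gamma={}&K_1K_2\,\varepsilon_{\delta,\delta}M^{n-2\delta}+K_1K_3\,\varepsilon_{\delta,1}M^{n-\delta-1}\\
&+K_0K_2\,\varepsilon_{1,\delta}M^{n-\delta-1}+K_0K_3\,\varepsilon_{1,1}M^{n-2}.
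\end{align*}
The condition of interest is that, for some $\lambda>0$,
\begin{equation}\label{e:H3}
\rho e^{\lambda m}<1\qquad\text{and}\qquad\rho e^{\lambda m}+\Gamma e^{\lambda n}\le1 .
\end{equation}

The claim of \cite[Theorem 1]{Kundu} is that \eqref{e:H1}--\eqref{e:H3} imply GUES over $\Sd$ when
\begin{equation}\label{e:oldK}
K_1=\Bigl\lfloor\frac m\delta\Bigr\rfloor,\qquad K_2=\Bigl\lfloor\frac{(N-1)(m-1)}{\delta}\Bigr\rfloor .
\end{equation}
The definition of $K_1$ is printed there as $\lfloor\delta/m\rfloor$, while the corollary and the example of that paper use $\lfloor m/\delta\rfloor$. Our counterexamples with $m=\delta$ refute both readings. They also respect the convention of \cite{Kundu} that $m$ is chosen as small as possible.

We regard a product $W$ of the $A_i$ as a string of indexed factors, and write $\abs W$ for its length. A \emph{run} is a maximal substring of factors with the same index. Call $W$ \emph{admissible} if, for each $j$, every run of $A_j$ except possibly the leftmost one has length at least $\delta$. We need two observations.
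\begin{enumerate}
\item[(i)] \emph{If $\sigma\in\Sd$, then $A_{\sigma(t-1)}\cdots A_{\sigma(0)}$ is admissible.} Only the run at its left end can be short.
\item[(ii)] \emph{Deleting the leftmost $A_j$ from an admissible product leaves an admissible product.} The only run that shrinks is the leftmost run of $A_j$. If it disappears and its two neighbours merge, then the right neighbour, and hence the merged run, has length at least $\delta$.
\end{enumerate}

\section{Results}\label{s:results}
\begin{theorem}\label{t:main}
Let $m\ge\delta\ge1$, and define
\begin{equation}\label{e:newK}
K_1=\Bigl\lfloor\frac{m+1}{\delta}\Bigr\rfloor-1,\qquad K_2=(N-1)k,\qquad\text{where }k=\Bigl\lfloor\frac{m-1}{2\delta-1}\Bigr\rfloor .
\end{equation}
If \eqref{e:H1}--\eqref{e:H3} hold with these constants, then \eqref{e:sys} is GUES over $\Sd$, with rate $\lambda$.
\end{theorem}

\begin{proof}
By (i), it is enough to find $c$ such that $\norm W\le ce^{-\lambda\abs W}$ for all admissible $W$.

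\emph{A. Induction basis.} Choose $c$ so that the bound holds for the finitely many products of length at most $n$.

\emph{B. Induction hypothesis.} Let $W$ be admissible with $\abs W>n$, and assume the bound for all shorter admissible products.

\emph{C. Induction step.} Write $W=LR$ with $\abs L=n$. Read $W$ from the left until some factor $A_i$ appears for the $m$-th time, and call the part read $U$. Since $n>N(m-1)$, the string $U$ lies within $L$. Let $L_1$ be $L$ with these $m$ factors $A_i$ deleted. We claim that
\begin{equation}\label{e:key}
\norm{L-A_i^mL_1}\le\Gamma .
\end{equation}
The claim finishes the proof. Indeed, $L_1R$ and $R$ are admissible by (ii), so
\[
\norm W\le\rho\norm{L_1R}+\Gamma\norm R\le ce^{-\lambda\abs W}\bigl(\rho e^{\lambda m}+\Gamma e^{\lambda n}\bigr)\le ce^{-\lambda\abs W}.
\]

To prove \eqref{e:key}, we cut runs into \emph{blocks} of $\delta$ factors and \emph{singles} of one factor.
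\begin{enumerate}
\item[(a)] \emph{A power $A_i^s$ with $s\le m$ can be cut into at most $K_1$ blocks and at most $K_0$ singles.} Cut off $K_1$ blocks if possible; at most $m-K_1\delta=K_0$ factors remain. Otherwise cut off as many as possible; at most $\delta-1\le K_0$ factors remain.
\item[(b)] \emph{For $j\ne i$, the runs of $A_j$ in $U$ can be cut into at most $k$ blocks and at most $m-1-k\delta$ singles in total.} These runs contain at most $m-1$ factors, so we are done if $k$ blocks can be cut off. Otherwise cut off as many as possible. Since $U$ ends with $A_i$, these runs are whole runs of $W$, so all but at most one of them yield a block. Hence there are at most $k$ runs, and at most $k(\delta-1)\le m-1-k\delta$ factors remain.
\end{enumerate}
By (b), the factors of $U$ other than $A_i$ form at most $K_2$ blocks and at most $K_3$ singles. Go through these pieces from right to left, moving the factors $A_i$ of $U$ leftwards across each in turn. When a piece is reached, the factors that must cross it have already gathered into a single power $A_i^s$, $s\le m$, immediately to its right. Cut this power as in (a), and move it across one part at a time. At the end, $L$ has become $A_i^mL_1$.

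Each move replaces some $A_j^qA_i^p$ by $A_i^pA_j^q$, with $p,q\in\{1,\delta\}$, in a product of length $n$. It therefore changes the product by at most $\varepsilon_{p,q}M^{n-p-q}$ in norm. Each of the at most $K_2$ blocks and $K_3$ singles is crossed by at most $K_1$ blocks and $K_0$ singles. The changes thus add up to at most $\Gamma$, which is \eqref{e:key}.
\end{proof}

The theorem does not require $m$ to be minimal. It also contains the qualitative part of the original claim: if $\rho e^{\lambda m}<1$, then GUES holds once all the $\varepsilon_{p,q}$ are small enough in terms of $N,m,\delta,M,\rho,\lambda$. That much already follows from \cite{ABL}.

\begin{rem}
The argument in \cite{Kundu} has two gaps. First, it applies the induction hypothesis to $L_1R$, which need not obey the dwell time. Admissible products repair this. Second, its count assumes that the factors group into blocks of length $\delta$ with fewer than $\delta$ left over on each side of the exchange. In fact every run can leave its own remainder. The next theorem shows that the second gap cannot be closed with the constants \eqref{e:oldK}.
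\end{rem}

\begin{theorem}\label{t:false}
Let $N\ge2$, $m\ge\delta\ge2$ and $\theta=\pi/\delta$. Suppose that $K_1,K_2$ are chosen as in \S\ref{s:prelim} so that
\begin{equation}\label{e:bad}
4K_0K_3\sin^2\theta+\abs{\sin m\theta}<\frac{m\sin\theta}{\delta+1}.
\end{equation}
Then there are real matrices $A_1,\dots,A_N$ that satisfy \eqref{e:H1}--\eqref{e:H3}, with $m$ the least exponent for which \eqref{e:H1} can hold, such that \eqref{e:sys} has an unbounded solution for some $\sigma\in\Sd$.
\end{theorem}

\begin{proof}
We use the familiar device of alternating a matrix with its transpose. Choose $\gamma$ so that $\gamma m$ lies strictly between the two sides of \eqref{e:bad}. For small $h>0$, let
\[
J=\pmat{0&-e^{h}\\e^{-h}&0},\qquad S=(\cos\theta)I+(\sin\theta)J,
\]
and put $A_1=e^{-\gamma h}S$ and $A_2=\dots=A_N=A_1^\top$.

Since $J^2=-I$, we have $S^p=(\cos p\theta)I+(\sin p\theta)J$. This matrix has determinant $1$ and squared Frobenius norm $2+4\sin^2(p\theta)\sinh^2h$. Hence $\norm{S^p}-\norm{S^p}^{-1}=2\abs{\sin p\theta}\sinh h$, and
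\[
\norm{S^p}=1+h\abs{\sin p\theta}+O(h^2).
\]
Because $S^\delta=-I$, we may take $\varepsilon_{\delta,\delta}=\varepsilon_{\delta,1}=\varepsilon_{1,\delta}=0$. Also
\[
SS^\top-S^\top S=2\sin^2\theta\,\sinh(2h)\operatorname{diag}(1,-1),
\]
so we may take $\varepsilon_{1,1}=4h\sin^2\theta+O(h^2)$. With $\rho=\norm{A_1^m}$ and $M=1+O(h)$, we get
\[
\rho+\Gamma=1-\bigl(\gamma m-\abs{\sin m\theta}-4K_0K_3\sin^2\theta\bigr)h+O(h^2)<1
\]
for small $h$. Thus \eqref{e:H1}--\eqref{e:H3} hold for some $\lambda>0$.

Now alternate between the indices $2$ and $1$, dwelling $\delta+1$ steps on each. The product over one period is $A_1^{\delta+1}A_2^{\delta+1}=e^{-2\gamma(\delta+1)h}SS^\top$. For small $h$ it has the eigenvalue
\[
e^{-2\gamma(\delta+1)h}\norm S^2=1+2\bigl(\sin\theta-\gamma(\delta+1)\bigr)h+O(h^2)>1,
\]
so some solution is unbounded.

To make $m$ minimal, replace each $A_i$ by $A_i\oplus Z$, where $Z$ is the nilpotent Jordan block of size $m$. Then $\norm{Z^p}=1$ for $p<m$ and $Z^m=0$. The numbers $\rho$ and $\varepsilon_{p,q}$ do not change, $M$ is still $1+O(h)$, and the unbounded solution persists.
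\end{proof}

\begin{rem}\label{r:sharp}
Fix $N\ge2$ and $\delta\ge2$.

If $\delta$ divides $m$ and $K_1=m/\delta$, the left side of \eqref{e:bad} is zero, whatever $K_2$ is. So the claim of \cite{Kundu} fails at $m=\delta$, and changing $K_2$ alone cannot repair it.

If $K_2$ is as in \eqref{e:oldK}, and $K_1$ is as in \eqref{e:oldK} or \eqref{e:newK}, then $K_3\le\delta-1$ and $K_0\le2(\delta-1)$. The left side of \eqref{e:bad} is then at most $8\pi^2+1<80$. Since $\sin\theta\ge2/\delta$, condition \eqref{e:bad} holds for all $m\ge40\delta(\delta+1)$. So the failure is not limited to multiples of $\delta$, and our change of $K_1$ does not suffice alone.

More generally, \eqref{e:bad} shows that the coefficient $K_0K_3$ of $\varepsilon_{1,1}$ must grow at least linearly in $m$ for any valid choice of $K_1,K_2$. The choice \eqref{e:newK} has $K_0K_3\le2(\delta-1)(N-1)(m-1)$, so it attains this order.
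\end{rem}

For arbitrary switching, Theorem \ref{t:main} gives the original statement in full.

\begin{corollary}\label{c:one}
Let $\delta=1$. Suppose that \eqref{e:H1} holds, that $\norm{E_{ij}^{1,1}}\le\varepsilon$ for all $i,j\in\P$, and that some $\lambda>0$ satisfies $\rho e^{\lambda m}<1$ and
\begin{equation}\label{e:abl}
\rho e^{\lambda m}+m(N-1)(m-1)\,\varepsilon M^{n-2}e^{\lambda n}\le1 .
\end{equation}
Then \eqref{e:sys} is GUES over the set of all switching signals.
\end{corollary}

\begin{proof}
For $\delta=1$ and any $K_1,K_2$, we have $\Gamma=(K_1+K_0)(K_2+K_3)\varepsilon M^{n-2}=m(N-1)(m-1)\varepsilon M^{n-2}$. Apply Theorem \ref{t:main}.
\end{proof}

\begin{rem}
Corollary \ref{c:one} is the criterion of \cite[Proposition 1]{ABL}, in the form derived in the proof of \cite[Corollary 1]{Kundu}. We claim no novelty for it. For general $\delta$, telescoping gives $\norm{E_{ij}^{p,q}}\le pqM^{p+q-2}\norm{E_{ij}^{1,1}}$. So with the least possible $\varepsilon_{p,q}$, the condition of Theorem \ref{t:main} is never more restrictive than \eqref{e:abl} for the same $m$. Exchanges of blocks and singles are also used by Kundu and Chatterjee \cite{KC}, for a different class of signals and with unstable subsystems allowed. We make no claim about their results. For the history of commutator conditions, see \cite{History}.
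\end{rem}

\begin{example}\label{ex:counter}
For the matrices \eqref{e:counter}, take $N=\delta=m=2$ and $\rho=\frac14$. Both readings of \eqref{e:oldK} give $K_1=1$, so $K_0=0$ and $\varepsilon_{1,1}$ does not enter $\Gamma$. The other three $\varepsilon_{p,q}$ can be taken to be zero, because $A_i^2$ is scalar. Hence $\Gamma=0$, and \eqref{e:H3} holds with $\lambda=\frac12$. Yet $A_1^3A_2^3$ has the eigenvalue $4$.
\end{example}

\begin{example}
Let
\[
A_1=\pmat{0&1\\0.8&0},\qquad A_2=\pmat{0&1\\0.65&0},\qquad \delta=2,\quad m=4 .
\]
Both squares are scalar, $M=1$, $\rho=0.64$ and $\varepsilon_{1,1}=0.15$. With \eqref{e:newK} we get $K_0=2$, $K_3=1$ and $\Gamma=0.3$. Thus $\rho+\Gamma=0.94$, and Theorem \ref{t:main} applies for small $\lambda$.

Condition \eqref{e:abl} fails for every $m$. For $m=1$, \eqref{e:H1} is violated. For $m=2,3$, the left side is at least $0.8+0.3$, and for $m\ge4$ it is at least $1.8$. This example only compares the two criteria: the pair is in fact stable under arbitrary switching.
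\end{example}

\section{Conclusion}\label{s:concl}
The criterion of \cite[Theorem 1]{Kundu} is valid for $\delta=1$ and invalid for every $\delta\ge2$ and $N\ge2$. With the constants \eqref{e:newK} it is valid in all cases. For fixed $N\ge2$ and $\delta\ge2$, the corrected coefficient of $\varepsilon_{1,1}$ has the best possible order in $m$.

We have not found the optimal constants. Nor have we decided whether \eqref{e:oldK} happens to suffice for particular triples $(N,\delta,m)$ outside the range of Theorem \ref{t:false}. One such triple is $(2,2,3)$, used in the numerical example of \cite{Kundu}; the data given there do not satisfy our corrected inequality.

\end{document}
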